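\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\od}{\otimes d}
\newcommand{\ov}{\overline}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\T}{\textnormal{T}}
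\newcommand{\cps}{\textnormal{CPS}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ev}{ev}

\begin{document}

\title{On rank thresholds for matricizations of\\ conjugate partial-symmetric tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conjugate partial-symmetric (CPS) tensor of order $2d$ is rank-one as soon as its balanced Hermitian matricization is. This equivalence, due to Fu, Jiang and Li, certifies their semidefinite relaxation for the best rank-one approximation. We ask up to which rank it survives when the matricization is positive semidefinite, and give the answer for every order and dimension. If the matrix has rank $r$ below a threshold, then the tensor is a positive combination of exactly $r$ rank-one CPS tensors. The threshold is $4$ for $d=2$, $7$ for $d=3$, $2d-2$ for even $d\ge4$, and $2d-1$ for odd $d\ge5$. These values are sharp, except in dimension two with $d\le3$, where no bound on the rank is needed. If all Hermitian matricizations are positive semidefinite, the sharp thresholds for the existence of a positive decomposition become $6$, $7$, $2d$ and $2d-1$. The first result is an optimal rank certificate for the relaxation. The second determines the smallest rank of the middle partial transpose of an entangled symmetric state with positive partial transposes. It implies that all extremal four-qubit states of this kind have ranks $(5,7,8)$, as had been observed numerically.

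\vspace{0.25cm}
\noindent {\bf Keywords:} conjugate partial-symmetric tensor, matricization, rank, semidefinite relaxation, extreme ray, partial transpose

\vspace{0.25cm}
\noindent {\bf Mathematics Subject Classification:} 15A69, 15B57, 90C22, 81P40
\end{abstract}

\section{Introduction}\label{sec:intro}

A Hermitian positive semidefinite matrix of rank $r$ is a sum of $r$ positive semidefinite matrices of rank one, and much of complex quadratic optimization rests on this fact. In higher order, Hermitian matrices give way to the conjugate partial-symmetric (CPS) tensors of Jiang et al.~\cite{JLZ16}. Fu et al.~\cite{FJL18} found that the standard square matricization of a CPS tensor cannot recognize rank-one tensors, whereas a balanced one can. The balanced matricization divides the conjugated modes as evenly as possible between rows and columns. Following the real symmetric case~\cite{JMZ15,NW14}, they turned this equivalence into a semidefinite program (SDP) for the best rank-one approximation. A rank-one solution of the SDP certifies global optimality. Their theory draws no conclusion from a solution of higher rank, and in one experiment they perturb the data in order to avoid such a solution. The fourth-order equivalence in~\cite{SHY21} also concerns rank one.

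It is natural to ask how far the equivalence goes. Up to which rank $r$ does a positive semidefinite balanced matricization of rank $r$ come from $r$ rank-one CPS tensors? Semidefiniteness cannot be dropped here, since the counterexample to the conjugate Comon conjecture in~\cite{FJL18} has a balanced matricization of rank two and CPS rank at least three.

Two lines of earlier work are close to this question. For real symmetric tensors of order $2d\ge6$ and dimension at least three, Blekherman~\cite{B15} showed that the first failure occurs at rank $3d-2$. Blekherman et al.~\cite{BSV17} bounded the corresponding number for a real projective variety, called its Hankel index, in terms of syzygies. Together with known syzygies, their theorem gives our lower bound for the balanced matricization when $d=2$, and in dimension two when $d$ is even. For odd $d$ the rows of the matricization are indexed by a space of forms that is not closed under conjugation, and the problem lies outside that framework. Qian and Zhang~\cite{QZ26} recently obtained rank thresholds for multilevel Toeplitz matrices.

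The other line comes from quantum information. A CPS tensor of order $2d$ whose Hermitian matricizations are all positive semidefinite is, up to scaling, a symmetric state of $d$ particles with positive partial transposes (PPT). Such states are separable for two or three qubits~\cite{ESBL02}, but can be entangled in larger systems~\cite{TG09,T12,T18}. Augusiak et al.~\cite{ATSL12} proved separability for qubits when the middle partial transpose has rank at most $\lceil d/2\rceil+1$, and gave larger bounds for generic states only. Conditions on the rank of the state itself appear in~\cite{CCQS18}. For four qubits, Tura et al.~\cite{T12} found numerically that the states of ranks $(5,7,7)$ were separable and that the extremal entangled states had ranks $(5,7,8)$. The survey~\cite{M25} reports the latter as a claim supported by numerical evidence.

In this paper we find the exact threshold in every order and dimension, both for the balanced matricization alone and for PPT states. It depends on the parity of $d$, is not monotone in $d$, and is independent of the dimension once $d\ge4$. For PPT states it is asymptotically four times the bound of~\cite{ATSL12}. The proof tracks how the rank grows as modes are added one at a time. If the rank grows by less than two too early, a trace identity forces certain multiplication operators to commute, and the tensor splits. We borrow the use of extreme rays and their base points from Blekherman~\cite{B12,B15}. The use of the trace of a commutator goes back to the study of low-rank PPT states in~\cite{KCKL00,HLVC00}.

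Section~\ref{sec:prep} collects notation and two facts on extreme rays. Section~\ref{sec:one} treats the balanced matricization, and Section~\ref{sec:all} treats all Hermitian matricizations together. Section~\ref{sec:app} applies the results to the SDP and to four-qubit states.

\section{Preparations}\label{sec:prep}

Vectors are written in boldface and tensors in calligraphic letters. We fix a dimension $n\ge2$ and an order $2d\ge4$, and put
$$k:=\lfloor d/2\rfloor,\qquad k':=d-1-k.$$
Thus $k'=k-1$ for even $d$ and $k'=k$ for odd $d$. Let $S_{i,j}$ be the space of polynomials that are homogeneous of degree $i$ in $\bx\in\C^n$ and of degree $j$ in $\ov\bx$, and let $\omega:=\|\bx\|^2\in S_{1,1}$.

\subsection{Matricization and separability}

A tensor $\X\in\C^{n^{2d}}$ is CPS if it is symmetric in its first $d$ modes and in its last $d$ modes, and exchanging the two groups of modes conjugates its entries. We identify $\X$ with the linear functional $L$ on $S_{d,d}$ given by
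$$L(\ov{x_{i_1}}\cdots\ov{x_{i_d}}\,x_{j_1}\cdots x_{j_d})=\X_{i_1\dots i_dj_1\dots j_d}.$$
CPS tensors then correspond to {\em Hermitian functionals}, those with $L(\ov f)=\ov{L(f)}$. The tensor $\ov\ba^{\od}\otimes\ba^{\od}$ corresponds to the evaluation $\ev_{\ba}:f\mapsto f(\ba)$. The CPS rank, $\rank_\cps(\X)$, is the least number of evaluations of which $L$ is a real linear combination. We call $L$ {\em separable} if it is a nonnegative combination of evaluations.

For $0\le b\le d$, define the $n^d\times n^d$ matrix $M_b=M_b(\X)$ by
$$(M_b)_{i_1\dots i_d,\;j_1\dots j_d}:=\X_{j_1\dots j_b\,i_{b+1}\dots i_d\;i_1\dots i_b\,j_{b+1}\dots j_d}.$$
It is a Gram matrix, with repeated rows and columns, of the Hermitian form $(f,g)\mapsto L(f\ov g)$ on $S_{d-b,b}$. The matrix $M_0$ is the standard square matricization, and the others are its partial transposes. By conjugation, $M_b$ and $M_{d-b}$ have the same inertia. Up to reordering and conjugation, $M_k$ is the matricization $M_\pi$ for which the rank-one equivalence is proved in~\cite[Section 4.2]{FJL18}. We call it the {\em balanced matricization} and write $r=r(L):=\rank M_k$.

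\begin{definition}
Let $\K$ be the cone of CPS tensors with $M_k\succeq O$, and let $\K^+$ be the cone of those with $M_b\succeq O$ for all $b$. The rank thresholds $\eta(n,d)$ and $\eta^+(n,d)$ are the smallest values of $r(L)$ over nonseparable $L$ in $\K$ and in $\K^+$, respectively. A threshold is $\infty$ if there is no such $L$.
\end{definition}

For even $d$ we also use the cone $\K'$ defined by $M_k\succeq O$ and $M_{k-1}\succeq O$. Separable tensors lie in $\K^+$, and $\K^+\subseteq\K'\subseteq\K$. Linear changes of variables and padding with zeros preserve these cones, the ranks, and both separability and nonseparability.

\subsection{Quotient space}

For a nonzero Hermitian functional $L$ and $0\le i,j\le d$, put
$$I_{i,j}:=\{f\in S_{i,j}:L(fS_{d-i,d-j})=0\},\qquad A_{i,j}:=S_{i,j}/I_{i,j},\qquad h(i,j):=\dim A_{i,j}.$$
Multiplication and conjugation descend to these quotients. We have $h(i,j)=h(j,i)$ and $h(d-b,b)=\rank M_b$, and the form $L(f\ov g)$ is nondegenerate on $A_{d-b,b}$. By definition,
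\begin{equation}\label{eq:nd}
f\in A_{i,j},\quad fA_{s,t}=0,\quad i+s\le d,\quad j+t\le d\quad\Longrightarrow\quad f=0.
\end{equation}
Let $V:=A_{1,0}$ and $m:=\dim V$, which is the rank of the unfolding of $\X$ along a single mode. After a change of variables $L$ involves only $m$ variables. When studying one functional we therefore assume that $n=m$ and $V=S_{1,0}$.

Call a bidegree $(i,j)$ {\em definite} if $i\le d-b$ and $j\le b$ for some $b$ with $M_b\succeq O$. For $f$ of a definite bidegree $(i,j)$,
\begin{equation}\label{eq:norm}
\nu(f):=L(|f|^2\omega^{d-i-j})\ge0,\qquad\mbox{and}\qquad \nu(f)=0\iff f\in I_{i,j}.
\end{equation}
Indeed, $\omega^{d-i-j}=\sum_g|g|^2$ for a spanning set of forms $g\in S_{d-b-i,b-j}$. Each $L(|fg|^2)$ is nonnegative and vanishes exactly when $fg\in I_{d-b,b}$, so~\eqref{eq:nd} applies. Since $|yf|^2=|\ov yf|^2$, it follows that if $(i+1,j)$ and $(i,j+1)$ are both definite, then
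\begin{equation}\label{eq:swap}
yf=0\iff\ov yf=0\qquad\forall\,y\in V,\ f\in A_{i,j}.
\end{equation}

A {\em base point} of a space of forms is a point $(\bu,\bv)\in\PP^{m-1}\times\PP^{m-1}$ at which all the forms vanish when $\bu$ is substituted for $\bx$ and $\bv$ for $\ov\bx$. We do not require $\bv=\ov\bu$. Recall that a form of bidegree $(i,j)$ with $i,j\ge1$ has a zero on every curve in $\PP^{m-1}\times\PP^{m-1}$, and that any $2m-2$ such forms have a base point.

\subsection{Extreme ray}

\begin{definition}
A functional is spurious in $\K$ (or in $\K'$) if it spans an extreme ray of that cone and is not an evaluation.
\end{definition}

A spurious functional is nonseparable and has $m\ge2$. Both cones are closed and pointed, so each of their elements is a finite sum of extreme ones. The kernel of a sum of positive semidefinite matrices lies in the kernel of each summand. Hence a nonseparable $L$ has a spurious summand $L'$ with $r(L')\le r(L)$, and lower bounds need only be proved for spurious functionals.

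We use extremality in the following form. Let $L$ be extreme in $\K$, and let $L'$ be a Hermitian functional that vanishes on all multiples of $I_{d-k,k}$. Then $L\pm\varepsilon L'\in\K$ for small $\varepsilon$, so $L'\in\R L$. The same holds in $\K'$ if $L'$ also vanishes on all multiples of $I_{k+1,k-1}$. The first lemma adapts~\cite[Corollary 2.3]{B12}.

\begin{lemma}\label{thm:base}
If $L$ is spurious in $\K$, then $I_{d-k,k}$ and $I_{k,d-k}$ have no common base point.
\end{lemma}
\begin{proof}
Suppose that $p=(\bu,\bv)$ is one, and let $p^*=(\ov\bv,\ov\bu)$. As $\ov f(p)=\ov{f(p^*)}$, the point $p^*$ is a common base point as well. If $p$ and $p^*$ are the same projective point, then $\ev_{\bu}\in\R L$, which is excluded. Otherwise the Hermitian functional $L'(f):=f(p)+f(p^*)$ lies in $\R L$. But $L'(|f|^2)=2\,\textnormal{Re}\,\big(f(p)\ov{f(p^*)}\big)$ takes both signs on $S_{d-k,k}$, because the evaluations at $p$ and $p^*$ are linearly independent there.
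\end{proof}

\begin{lemma}\label{thm:scalar}
Let $L$ be extreme in $\K$ or in $\K'$, and let $P$ be a linear operator on $E:=A_{k,k'}$ with
\begin{equation}\label{eq:P}
L\big(y\ov w\,(Pf)\,\ov g\big)=L\big(y\ov w\,f\,\ov{Pg}\big)\qquad\forall\,y,w\in V,\ f,g\in E.
\end{equation}
Then $P$ is a scalar.
\end{lemma}
\begin{proof}
Take $f$ and $\ov g$ to be products of linear forms. The common value in~\eqref{eq:P} is then a multilinear function of $d$ factors in $S_{1,0}$ and $d$ factors in $S_{0,1}$. The left side shows that $y$ can be exchanged with any factor of $\ov g$ of the same type, and the right side shows that it can be exchanged with any such factor of $f$. The same is true of $\ov w$. These transpositions generate all permutations of the factors of each type. Hence the common value equals $L'(y\ov wf\ov g)$ for a functional $L'$ on $S_{d,d}$, which is Hermitian by~\eqref{eq:P}.

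We have $L'(\phi\ov g)=L(\phi\,\ov{Pg})$ for all $\phi\in S_{k+1,k'+1}$. So $L'$ vanishes on the multiples of $I_{k+1,k'}$ and $I_{k,k'+1}$, and extremality gives $L'=cL$ with $c\in\R$. Then $L(\phi\,\ov{Pg-cg})=0$ for all $\phi$, that is, $Pg=cg$.
\end{proof}

\section{Rank threshold of the balanced matricization}\label{sec:one}

This section proves the following extension of the rank-one equivalence.

\begin{theorem}\label{thm:main}
One has $\eta(2,2)=\eta(2,3)=\infty$, and in all other cases
$$\eta(n,d)=\begin{cases}4&d=2,\\ 7&d=3,\\ 2d-2&d\ge4\mbox{ even},\\ 2d-1&d\ge5\mbox{ odd}.\end{cases}$$
If $M_k(\X)$ is positive semidefinite of rank $r<\eta(n,d)$, then
$$\X=\sum_{j=1}^r\ov{\ba_j}^{\od}\otimes{\ba_j}^{\od}\quad\mbox{for some }\ba_j\in\C^n,\qquad\mbox{and}\qquad\rank(\X)=\rank_\cps(\X)=r.$$
If $\eta(n,d)<\infty$, there is $\X\in\K$ with $\rank M_k(\X)=\eta(n,d)<\rank_\cps(\X)$.
\end{theorem}

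\subsection{Multiplication by a linear form}

Let $L\in\K$ be nonzero. Call $\ell\in V$ {\em generic} if multiplication by $\ell$ has the largest possible rank on every $A_{i,j}$. Such $\ell$ form a nonempty Zariski open set. Fix one, and for $i\ge1$ put
$$\delta(i,j):=\dim\big(A_{i,j}/\ell A_{i-1,j}\big).$$
The next lemma uses an argument familiar from the theory of flat bilinear forms~\cite{M77}.

\begin{lemma}\label{thm:inj}
If $(i+1,j)$ and $(i,j+1)$ are definite, then multiplication by $\ell$ and multiplication by $\ov\ell$ are injective on $A_{i,j}$.
\end{lemma}
\begin{proof}
By~\eqref{eq:swap} it suffices to treat $\ell$. Let $\ell f=0$ and $y\in V$. Then $yf=\ell g$ for some $g\in A_{i,j}$, as otherwise $\ell+\varepsilon y$ would have larger rank than $\ell$ for small $\varepsilon\ne0$. By~\eqref{eq:swap} and conjugation, $\ell\ov f=0$. Hence
$$\nu(yf)=L(\ell g\,\ov y\ov f\,\omega^{d-i-j-1})=0.$$
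Thus $Vf=0$ by~\eqref{eq:norm}, and $f=0$ by~\eqref{eq:nd}.
\end{proof}

We also need an elementary bigraded case of Macaulay's growth bound.

\begin{lemma}\label{thm:small}
Suppose that $1\le i<d$, $0\le j<d$ and $\delta(i,j)\le1$.
\begin{enumerate}
\item[(a)] $\delta(i+1,j)\le\delta(i,j)$. If $\delta(i+1,j)=1$, then $UA_{i-1,j}\subseteq\ell A_{i-1,j}$ for a hyperplane $U\subset V$.
\item[(b)] If $j\ge1$, then $\delta(i,j+1)\le1$. If in addition $\delta(i+1,j+1)\ge1$, then $I_{i+1,j+1}$ has a base point.
\item[(c)] If $m=2$ and $\delta(i,j+1)\ge1$, then $I_{i,j+1}$ has a base point $(\bu,\bv)$ with $\ell(\bu)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bx$ and $\ov\bx$ act as partial derivatives on polynomials in new variables $\bxi$ and $\bze$. This identifies the functionals on $S_{i,j}$ with the polynomials of bidegree $(i,j)$, and the evaluation at $(\bu,\bv)$ with a multiple of $(\bu^{\T}\bxi)^i(\bv^{\T}\bze)^j$. Let $D_{i,j}$ be the annihilator of $I_{i,j}+\ell S_{i-1,j}$. It has dimension $\delta(i,j)$, and the family of these spaces is closed under differentiation.

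Let $0\ne F\in D_{i+1,j}$. Its first derivatives in $\bxi$ are multiples of a single generator $G$ of $D_{i,j}$. So $F$ depends on $\bxi$ through one linear form, say $F=(\bu^{\T}\bxi)^{i+1}H(\bze)$, and $G$ is a multiple of $(\bu^{\T}\bxi)^iH(\bze)$. As $i\ge1$, $G$ determines $F$ up to a scalar. Moreover $G$, whose kernel in $A_{i,j}$ is $\ell A_{i-1,j}$, vanishes on $yA_{i-1,j}$ whenever $y(\bu)=0$. This proves (a).

The same argument in $\bze$ gives the first claim in (b). A nonzero element of $D_{i+1,j+1}$ then depends on each of $\bxi$ and $\bze$ through one linear form, so it is an evaluation. In (c), a nonzero element of $D_{i,j+1}$ depends on $\bze$ through one linear form as before. It depends on $\bxi$ only through $\bu^{\T}\bxi$, where $\ell(\bu)=0$, because $m=2$ and it is annihilated by $\ell$.
\end{proof}

We mostly follow the bidegrees $(1,0),(1,1),(2,1),(2,2),\dots$, and write
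$$h_t:=h(\lceil t/2\rceil,\lfloor t/2\rfloor),\qquad\delta_t:=\delta(\lceil t/2\rceil,\lfloor t/2\rfloor).$$
Thus $h_1=m$, $\delta_1=m-1$ and $h_d=r$. Applying Lemma~\ref{thm:inj} to $A_{s,s}$ for $t=2s+1$ and to $A_{s-1,s}$ for $t=2s$ gives
\begin{equation}\label{eq:step}
h_t=h_{t-1}+\delta_t\quad\mbox{for }2\le t\le d-1,\mbox{ and also for $t=d$ if $d$ is odd or $L\in\K'$}.
\end{equation}
By Lemma~\ref{thm:small}, $\delta_t\le1$ implies $\delta_{t+1}\le1$ for $2\le t\le d-1$. In this range, therefore,
\begin{equation}\label{eq:growth}
\delta_t\ge2\quad\Longrightarrow\quad h_t\ge m+2(t-1),\mbox{ with equality only if }\delta_2=\dots=\delta_t=2.
\end{equation}
One borderline case will appear twice.

\begin{lemma}\label{thm:two}
Suppose that $m=2$, $k\ge2$, $\delta_{2k-1}\ge2$, $h_{2k-1}=4k-2$ and $h_{2k}=4k-1$. Then there are nonzero real-valued forms $\varphi\in I_{2,2}$ and $\psi\in I_{k,k}$ with $I_{k,k}=\varphi S_{k-2,k-2}+\C\psi$.
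\end{lemma}
\begin{proof}
We have $h_4=7$ if $k=2$, and $h_4=8$ if $k\ge3$ by~\eqref{eq:growth}. As $\dim S_{2,2}=9$, there is a nonzero $\varphi\in I_{2,2}$. The space $\varphi S_{k-2,k-2}$ has codimension $(k+1)^2-(k-1)^2=4k$ in $S_{k,k}$, hence codimension one in $I_{k,k}$. Both forms can be chosen real-valued because $I_{2,2}$ and $I_{k,k}$ are closed under conjugation.
\end{proof}

We now come to the key step. Assume that $\ov\ell$ is injective on $E=A_{k,k'}$. As $(k,k'+1)$ is definite, $\langle f,g\rangle:=L(|\ell|^2f\ov g)$ is an inner product on $E$. For $y,w\in V$, define operators $Z_y$ and $T_{y,w}$ on $E$ by
$$\langle Z_yf,g\rangle=L(y\ov\ell f\ov g),\qquad\langle T_{y,w}f,g\rangle=L(y\ov wf\ov g),$$
and put
$$\alpha_yf:=yf-\ell Z_yf\in A_{k+1,k'},\qquad\beta_yf:=\ov yf-\ov\ell Z_y^*f\in A_{k,k'+1}.$$
With respect to the forms $L(f\ov g)$, the maps $\alpha_y$ and $\beta_y$ take values in $(\ell E)^\perp$ and $(\ov\ell E)^\perp$. These complements have dimensions $\delta(k+1,k')$ and $\delta_d$, respectively. The form is nondegenerate on the first and positive definite on the second. Write $\alpha_y^*$ and $\beta_y^*$ for the adjoints with respect to these forms. Grouping $y\ov wf\ov g$ as $(yf)\ov{(wg)}$ and as $(\ov wf)\ov{(\ov yg)}$, we obtain
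\begin{equation}\label{eq:comm}
T_{y,w}=Z_w^*Z_y+\alpha_w^*\alpha_y=Z_yZ_w^*+\beta_y^*\beta_w.
\end{equation}

\begin{lemma}\label{thm:trace}
Let $L$ be spurious in $\K$ or in $\K'$, and let $\ov\ell$ be injective on $E$.
\begin{enumerate}
\item[(a)] If $(k+1,k')$ is definite or $\delta_{d-1}\le1$, then $\delta(k+1,k')\ge1$ and $\delta_d\ge1$.
\item[(b)] If $\delta_{d-1}\le1$, then $m=2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $\delta_{d-1}=\delta(k,k')$. Under either hypothesis of (a), the form on $(\ell E)^\perp$ is positive or negative definite; in the second case this space has dimension at most one by Lemma~\ref{thm:small}(a). Taking traces in~\eqref{eq:comm} gives $\tr\alpha_y^*\alpha_y=\tr\beta_y^*\beta_y$. Hence $\alpha_y=0$ if and only if $\beta_y=0$.

We claim that
\begin{equation}\label{eq:claim}
\mbox{if $\alpha_y=0$ and $Z_y$ commutes with every $\alpha_{w'}^*\alpha_w$, then $y\in\C\ell$.}
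\end{equation}
Indeed, by~\eqref{eq:comm}, $Z_y$ commutes with every $Z_w^*$. In particular it is normal, and so it is a polynomial in $Z_y^*$. Therefore it also commutes with every $Z_w$, and then with every $T_{w,w'}$. As $T_{w,w'}^*=T_{w',w}$, the self-adjoint operators $Z_y+Z_y^*$ and $\ii(Z_y-Z_y^*)$ commute with every $T_{w,w'}$, which means that they satisfy~\eqref{eq:P}. By Lemma~\ref{thm:scalar}, $Z_y$ is a scalar $c$. Then $(y-c\ell)E=\alpha_yE=0$, and $y=c\ell$ by~\eqref{eq:nd}.

If one of the two complements is zero, then $\alpha_y=0$ for all $y$, and~\eqref{eq:claim} gives $m=1$. This contradiction proves (a).

For (b), part (a) and Lemma~\ref{thm:small}(a) show that $\delta(k,k')=\delta(k+1,k')=1$. So $E_0:=\ell A_{k-1,k'}$ is a hyperplane in $E$, and $UA_{k-1,k'}\subseteq E_0$ for a hyperplane $U\subset V$. For $w\in V$ and $g\in A_{k-1,k'}$ we have $Z_w(\ell g)=wg$, so $\alpha_w$ vanishes on $E_0$. Every $\alpha_{w'}^*\alpha_w$ is thus a multiple of the orthogonal projection $Q$ onto the line $E_0^\perp$. Now let $y\in U$. Then $yE\subseteq\ell E$, so $\alpha_y=0$ and $Z_y$ is normal. Also $Z_yE_0=yA_{k-1,k'}\subseteq E_0$, so the normal operator $Z_y$ commutes with $Q$. By~\eqref{eq:claim}, $U\subseteq\C\ell$, and $m=2$.
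\end{proof}

\subsection{Lower bound}

The bound that we prove grows with the number $m$ of variables actually involved.

\begin{proposition}\label{thm:lower}
Let $L$ be spurious in $\K$. Then $r\ge m+2d-4$ if $d\ge4$ is even, and $r\ge m+2d-3$ if $d\ge3$ is odd. If $d=3$, then moreover $\delta_2\ge2$ and $\delta_3\ge1$.
\end{proposition}
\begin{proof}
Let $d=2k\ge4$, and suppose first that $\delta_d=0$. Then $A_{k,k}=\ov\ell E$. If $f\in E$ and $\ov\ell f=0$, then $fA_{k,k}=0$, so $f=0$ by~\eqref{eq:nd}. Hence $r=h_{d-1}$ and Lemma~\ref{thm:trace} applies. Its part (a) forces $\delta_{d-1}\ge2$, and~\eqref{eq:growth} gives $r\ge m+2d-4$.

Suppose next that $\delta_d\ge1$. Lemmas~\ref{thm:base} and~\ref{thm:small}(b) give $\delta_{d-2}\ge2$, so $h_{d-2}\ge m+2d-6$. The spaces $\ell A_{k-1,k}$ and $\ov\ell A_{k,k-1}$ are proper subspaces of $A_{k,k}$ of the same dimension. As $\ell$ ranges over the generic forms, the first varies holomorphically and the second antiholomorphically. If they always coincided, they would be constant, and would then contain $VA_{k-1,k}=A_{k,k}$. So we may choose $\ell$ for which they differ. Their intersection has codimension at least two and contains $|\ell|^2A_{k-1,k-1}$. Multiplication by $|\ell|^2$ is injective on $A_{k-1,k-1}$, since $|\ell|^2f=0$ implies $\nu(\ell f)=0$, and then $f=0$ by~\eqref{eq:norm} and Lemma~\ref{thm:inj}. Therefore $r\ge h_{d-2}+2\ge m+2d-4$.

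Now let $d=2k+1$. Lemmas~\ref{thm:inj} and~\ref{thm:trace}(a) give $\delta_d\ge1$. If $\delta_{d-1}\ge2$, the assertions follow from~\eqref{eq:step} and~\eqref{eq:growth}. Otherwise $\delta_{d-1}=\delta_d=1$ by Lemma~\ref{thm:small}(a), and $m=2$ by Lemma~\ref{thm:trace}(b).

Let $\{\ell,y\}$ be a basis of $V$. Modulo $\ell$, multiplication by $y$ is an isomorphism from $S_{k,k}$ to $S_{k+1,k}$, and the images of $I_{k,k}$ and $I_{k+1,k}$ both have codimension one. So every element of $I_{k+1,k}$ can be written as $yg+\ell g'$ with $g\in I_{k,k}$, and then $g'\in I_{k,k}$ by Lemma~\ref{thm:inj}. Thus $I_{k+1,k}=S_{1,0}I_{k,k}$ and $I_{k,k+1}=S_{0,1}I_{k,k}$. By Lemma~\ref{thm:base}, $I_{k,k}$ has no base point.

Lemma~\ref{thm:small}(c) now gives $\delta_{2k-1}\ge2$. This is impossible for $d=3$, as $\delta_1=1$. For $k\ge2$ we get $r=h_{2k-1}+2\ge4k$. If equality held, Lemma~\ref{thm:two} would apply, and a common zero of $\varphi$ and $\psi$ in $\PP^1\times\PP^1$ would be a base point of $I_{k,k}$. Hence $r\ge4k+1=m+2d-3$.
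\end{proof}

The two lowest orders need separate arguments.

\begin{proposition}\label{thm:low}
Let $L$ be spurious in $\K$ with $d\le3$. Then $m\ge3$. Moreover, $r\ge4$ if $d=2$, and $r\ge7$ if $d=3$.
\end{proposition}
\begin{proof}
Let $d=2$, so that $E=V$. If $L(|y|^4)=0$, then $|y|^2\in I_{1,1}$, so $\nu(y)=0$ and $y=0$. Fix a Hermitian norm on $V$, and let $y_0$ minimize $L(|y|^4)$ on the unit sphere, with minimum $c>0$. The function $s\mapsto L(|y_0+sy|^4)-c\|y_0+sy\|^4$ on $\C$ has a minimum at $0$. Its Laplacian there is nonnegative, which gives $4L(|y_0|^2|y|^2)\ge2c\|y\|^2$. So $\ov{y_0}$ is injective on $V$, and hence so is $\ov\ell$. Thus $r=m+\delta_2$.

Suppose that $\delta_2=0$. Then $T_{y,w}=Z_yZ_w^*$ by~\eqref{eq:comm}. By their definitions, $Z_yf$ and $T_{y,w}f$ are symmetric in $y,f\in V$, and $Z_\ell$ is the identity. With $w^\sharp:=Z_w^*\ell$, we get
$$Z_w^*y=T_{\ell,w}y=T_{y,w}\ell=Z_yw^\sharp=Z_{w^\sharp}y.$$
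So $Z_w^*=Z_{w^\sharp}$. As $Z_w\ell=w$, the antilinear map $w\mapsto w^\sharp$ is injective, hence bijective. The symmetry of $T_{y,w}f=Z_yZ_fw^\sharp$ now shows that all the $Z_y$ commute with each other, and so with all their adjoints. By Lemma~\ref{thm:scalar} they are scalars, and $y=Z_y\ell\in\C\ell$ for all $y$. This contradicts $m\ge2$, so $r\ge m+1$. If $m=2$, then $\dim I_{1,1}\le1$, contradicting Lemma~\ref{thm:base}. Hence $m\ge3$ and $r\ge4$.

Let $d=3$. By Proposition~\ref{thm:lower}, $r\ge m+3$. If $m=2$, then $I_{2,1}$ and $I_{1,2}$ have dimension at most one, again contradicting Lemma~\ref{thm:base}. It remains to exclude the case $m=3$, $h_2=5$, $r=6$, in which $\dim I_{1,1}=4$ and $\dim I_{2,1}=12$.

Here $I_{1,1}$ has a base point. By Lemma~\ref{thm:base}, the multiplication map $V\otimes I_{1,1}\to I_{2,1}$ is not surjective, so it is not injective. There is thus a nontrivial relation $x_1g_1+x_2g_2+x_3g_3=0$ with $g_i\in I_{1,1}$. In any such relation, $(g_1,g_2,g_3)$ is the cross product of $(x_1,x_2,x_3)$ and $(\ov{y_1},\ov{y_2},\ov{y_3})$ for some $y_j\in V$, not all zero. Hence
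\begin{equation}\label{eq:minors}
x_i\ov{y_j}-x_j\ov{y_i}\in I_{1,1}\qquad\forall\,i,j.
\end{equation}
Applying one invertible matrix to both triples, we may assume that $y_1,\dots,y_e$ are linearly independent and that the other $y_j$ are zero.

If $e=1$, then $x_2\ov{y_1}=x_3\ov{y_1}=0$ in $A_{1,1}$. If $e=2$, then $x_3\ov{y_1}=x_3\ov{y_2}=0$. In both cases there are a nonzero $f\in V$ and a two-dimensional $U\subset V$ with $\ov Uf=0$, and $Uf=0$ by~\eqref{eq:swap}. The nonzero functional $g\mapsto L(fg)$ on $S_{2,3}$ is then a multiple of the evaluation at $(\bu,\ov\bu)$, where $\bu$ is the common zero of $U$. It vanishes on the multiples of $I_{2,1}$ and $I_{1,2}$, contradicting Lemma~\ref{thm:base}.

If $e=3$, the substitution $\ov{y_j}\mapsto x_j$ maps $S_{i,j}$ onto the ternary forms of degree $i+j$, and its kernel consists of the combinations of multiples of~\eqref{eq:minors}. So $L$ factors through a functional on ternary sextics, and $I_{i,j}$ is the preimage of a space $J_{i+j}$ that depends only on $i+j$. We have $\dim J_2=6-5=1$ and $\dim J_3=10-6=4$. Thus $J_3$ is spanned by the multiples of one conic together with one cubic. These two curves meet in $\PP^2$, which yields a common base point of $I_{2,1}$ and $I_{1,2}$. This contradicts Lemma~\ref{thm:base} once more.
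\end{proof}

\subsection{Sharpness}

Three of our examples use a construction from~\cite{B12}. Suppose that $\sum_{j=0}^Nc_jf(\ba_j)=0$ for all $f\in S_{d-b,b}$, where the $c_j$ are real and nonzero. Put
\begin{equation}\label{eq:cs}
L=\sum_{j=1}^Nc_j^2\ev_{\ba_j}-\frac{c_0^2}{N}\ev_{\ba_0}.
\end{equation}
With $t_j=c_jf(\ba_j)$, one has $L(|f|^2)=\sum_{j=1}^N|t_j|^2-\frac1N\big|\sum_{j=1}^Nt_j\big|^2$ on $S_{d-b,b}$. Therefore $M_b$ is positive semidefinite of rank at most $N-1$. When $n=2$, we write forms as polynomials in $z$ and $\ov z$ by setting $\bx=(1,z)^{\T}$.

\begin{example}\label{ex:even}
Let $n=2$, $d=2k\ge4$ and $\gamma=e^{2\pi\ii/d}$. Take the $2d$ points $z=\rho\gamma^j$, where $\rho\in\{1,2\}$ and $0\le j<d$, with coefficients $(-1)^{j+\rho}\rho^{-k}$, and let any one of them be $\ba_0$. Then~\eqref{eq:cs} is a nonseparable element of $\K$ with $r\le2d-2$.
\end{example}
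\begin{proof}
For $0\le s,t\le k$, the alternating sum of $z^s\ov z^t$ over the points of modulus $\rho$ is $d\rho^k$ if $\{s,t\}=\{0,k\}$, and zero otherwise. This gives the required relation on $S_{k,k}$.

In $S_{k+1,k-1}$, each residue of $s-t$ modulo $d$ is attained by two monomials $z^s\ov z^t$ of different total degrees. For $2-k\le s-t\le k$, take the lowest such monomial and its product with $|z|^2$. For the remaining residue, take $z^{k+1}$ and $\ov z^{k-1}$. By the discrete Fourier transform, $S_{k+1,k-1}$ interpolates arbitrary values at the $2d$ points. If $f$ is nonzero only at $\ba_0$, then $L(|f|^2)<0$.
\end{proof}

\begin{example}\label{ex:d2}
Let $n=3$, $d=2$ and $\gamma=e^{2\pi\ii/3}$. Take $\be_1,\be_2,\be_3$ with coefficient $1$, and $(1,\gamma^j,\gamma^{2j})^{\T}/\sqrt3$ for $j=0,1,2$ with coefficient $-1$. Then~\eqref{eq:cs} is a nonseparable element of $\K$ with $r\le4$.
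\end{example}
\begin{proof}
The relation on $S_{1,1}$ holds because both triples are orthonormal bases. A quadratic form in $\bx$ that vanishes on the first triple is a combination of $x_2x_3$, $x_1x_2$ and $x_1x_3$, and these are linearly independent on the second triple. So $S_{2,0}$ interpolates arbitrary values at the six points, and we conclude as in Example~\ref{ex:even}.
\end{proof}

The next example is the classical one for real ternary sextics.

\begin{example}\label{ex:d3}
Let $n=d=3$. Take the nine points $(1,s,t)^{\T}$ with $s,t\in\{0,\pm1\}$ and coefficients $(3s^2-2)(3t^2-2)$, and let $\ba_0=\be_1$. Then~\eqref{eq:cs} is a nonseparable element of $\K^+$ with $r\le7$.
\end{example}
\begin{proof}
The relation is a product of two second differences, so it annihilates every cubic in $(s,t)$. As the points are real, it holds on every $S_{3-b,b}$. With $t_i=|x_i|^2$, Robinson's form $R=\sum_it_i\prod_{j\ne i}(t_i-t_j)$ is nonnegative on $\C^3$ by Schur's inequality. It equals $1$ at $\ba_0$ and vanishes at the other eight points, so $L(R)<0$.
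\end{proof}

For odd $d$ we use a diagonal tensor with two additional entries. PPT entangled states of this type are due to Tura et al.~\cite[Section 5]{T18}, and we include a verification for completeness.

\begin{example}\label{ex:odd}
Let $n=2$, $d=2k+1\ge5$, $c_i=1+4^i$ and $\tau=\sqrt{c_kc_{k+1}}$. Put $L(|z|^{2i})=c_i$ for $0\le i\le d$ and $L(z^d)=L(\ov z^d)=\tau$, and let $L$ vanish on all other monomials. Then $L$ is a nonseparable element of $\K^+$ with $r\le2d-1$.
\end{example}
\begin{proof}
Group the monomials $z^s\ov z^t$ of $S_{d-b,b}$ by the value of $s-t$. Each of the $d-1$ values strictly between $-b$ and $d-b$ gives a diagonal block of the Gram matrix with entries $1+2^{s+t}2^{s'+t'}$. Such a block is positive semidefinite of rank at most two. The monomials $z^{d-b}$ and $\ov z^b$ give the remaining block $\left(\begin{smallmatrix}c_{d-b}&\tau\\ \tau&c_b\end{smallmatrix}\right)$. Its determinant $4^b+4^{d-b}-4^k-4^{k+1}$ is nonnegative, and is zero for $b=k$. So $L\in\K^+$ and $r\le2d-1$.

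Let $\varphi=(|x_2|^2-|x_1|^2)(|x_2|^2-4|x_1|^2)$. As $L(\varphi^2\omega^{d-4})=0$, a separable $L$ would be given by a measure on the circles $|z|=1$ and $|z|=2$. The values $c_0$ and $c_1$ force each circle to have mass one, so $\tau=L(z^d)\le1+2^d$. However, $\tau^2-(1+2^d)^2=4^k>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{thm:lower} and~\ref{thm:low} give the lower bounds on $\eta$ and the two infinite values. Examples~\ref{ex:even}--\ref{ex:odd}, padded with zeros, give the upper bounds.

Let $L\in\K$ with $0<r<\eta(n,d)$. Then $L$ is separable. Pick a nonzero evaluation in a positive decomposition of $L$, and subtract the largest multiple of it that keeps $M_k$ positive semidefinite. This lowers the rank by exactly one, so by induction $L$ is a sum of $r$ evaluations. Hence $r\le\rank(\X)\le\rank_\cps(\X)\le r$.

Finally, let $L\in\K$ be nonseparable with $r=\eta(n,d)$. If $L$ were a real combination of $r$ evaluations, these would be linearly independent on $S_{d-k,k}$. Then $M_k\succeq O$ would make all the coefficients positive. So the CPS rank exceeds $r$.
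\end{proof}

We remark that for $d\ge4$, Proposition~\ref{thm:lower} also locates the first failure. A spurious functional of rank $\eta(n,d)$ has $m=2$, however large $n$ is.

\section{Rank threshold under all Hermitian matricizations}\label{sec:all}

Examples~\ref{ex:d3} and~\ref{ex:odd} lie in $\K^+$, so for odd $d$ the other matricizations do not move the threshold. In Examples~\ref{ex:even} and~\ref{ex:d2}, on the other hand, $M_{k-1}$ is indefinite. For even $d$, requiring $M_{k-1}\succeq O$ raises the threshold by exactly two, and the remaining matricizations add nothing further.

\begin{theorem}\label{thm:ppt}
One has $\eta^+(2,2)=\eta^+(2,3)=\infty$, and in all other cases
$$\eta^+(n,d)=\begin{cases}6&d=2,\\ 7&d=3,\\ 2d&d\ge4\mbox{ even},\\ 2d-1&d\ge5\mbox{ odd}.\end{cases}$$
For even $d$, every $L\in\K'$ with $r<\eta^+(n,d)$ is separable.
\end{theorem}

The infinite values are known~\cite{ESBL02}. They and the odd cases follow from Theorem~\ref{thm:main} and Examples~\ref{ex:d3} and~\ref{ex:odd}. The two propositions and two examples below prove the even cases.

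\subsection{Order at least eight}

\begin{proposition}
If $d=2k\ge4$ and $L$ is spurious in $\K'$, then $r\ge2d$.
\end{proposition}
\begin{proof}
Suppose that $r\le2d-1$. By Lemmas~\ref{thm:inj} and~\ref{thm:trace}(a), $\delta_d\ge1$. If $\delta_{d-1}\le1$, then $m=2$ by Lemma~\ref{thm:trace}(b). Applying Lemma~\ref{thm:small}(c) to every generic $\ell$ then shows that $I_{k,k}$ has infinitely many base points. If $\delta_{d-1}\ge2$, then $r\ge m+2d-3$ by~\eqref{eq:step} and~\eqref{eq:growth}. So $m=2$, equality holds throughout, and Lemma~\ref{thm:two} applies. Thus $m=2$ in both cases, and only the following two situations can occur.

In the first, the base points of $I_{k,k}$ contain a curve. Being nonseparable, $L$ has a summand $L'$ that is spurious in $\K$, and $r(L')\ge2d-2\ge r-1$ by Proposition~\ref{thm:lower}. The kernel of $L'$ in $S_{k,k}$ is therefore spanned by $I_{k,k}$ and at most one further form. That form has a zero on the curve, contradicting Lemma~\ref{thm:base}.

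In the second, the forms $\varphi$ and $\psi$ of Lemma~\ref{thm:two} define a finite subscheme $\Gamma\subset\PP^1\times\PP^1$. Its ideal sheaf has the Koszul resolution
$$0\to\OO(i-k-2,j-k-2)\to\OO(i-2,j-2)\oplus\OO(i-k,j-k)\to\mathcal I_\Gamma(i,j)\to0.$$
Take $(i,j)=(d,d)$. As $H^1(\OO(k-2,k-2))=0$, every form in $S_{d,d}$ that vanishes on $\Gamma$ lies in the ideal $(\varphi,\psi)$, and so is annihilated by $L$. Take $(i,j)=(k+1,k-1)$. By the K\"unneth formula,
$$H^1(\OO(k-1,k-3))=H^1(\OO(1,-1))=H^2(\OO(-1,-3))=0.$$
Hence $H^1(\mathcal I_\Gamma(k+1,k-1))=0$, that is, the restriction of $S_{k+1,k-1}$ to $\Gamma$ is surjective.

Choose coordinates in which $x_1\ov{x_1}$ has no zero on $\Gamma$. By these two facts, $L$ induces a functional on the finite-dimensional algebra $B=\C[z,\ov z]/(\varphi,\psi)$, and $M_{k-1}\succeq O$ gives $L(f\ov f)\ge0$ for all $f\in B$. The null vectors of this form are an ideal of $B$. On the quotient, multiplication by $z$ is an operator $Z$ whose adjoint is multiplication by $\ov z$, so $Z$ is normal. By the spectral theorem, $L(f)=\langle f(Z,Z^*)1,1\rangle$ is a nonnegative combination of evaluations. This contradicts the nonseparability of $L$.
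\end{proof}

\begin{example}
Let $n=2$ and $d\ge4$. Choose distinct points $z_0,\dots,z_{d-1}$ on $|z|=1$ and $z_d,\dots,z_{2d}$ on $|z|=2$. For small $\varepsilon>0$, the functional $L(f)=\sum_{j=1}^{2d}f(z_j)-\varepsilon f(z_0)$ is a nonseparable element of $\K^+$ with $r\le2d$.
\end{example}
\begin{proof}
Let $f\in S_{d-b,b}$ vanish at $z_1,\dots,z_{2d}$. On each circle, $f$ is a trigonometric polynomial with frequencies from $-b$ to $d-b$. It has $d+1$ zeros on the outer circle, so it vanishes there identically. The extreme frequencies come only from the monomials $\ov z^b$ and $z^{d-b}$, whose coefficients are therefore zero. This leaves $d-1$ consecutive frequencies on the inner circle, where $f$ has $d-1$ zeros. Hence $f(z_0)=0$.

So on every $S_{d-b,b}$, the evaluation at $z_0$ is a linear combination of the other $2d$. It follows that $r\le2d$, and that $L\in\K^+$ for small $\varepsilon$. As in Example~\ref{ex:odd}, a separable $L$ would be given by a measure on the two circles. But $p=(4-|z|^2)\prod_{j=1}^{d-1}|z-z_j|^2$ is nonnegative on both, and $L(p)=-\varepsilon p(z_0)<0$.
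\end{proof}

\subsection{Order four}

The substitution $\bx=(s^2,st,t^2)^{\T}$ maps the ternary forms of bidegree $(i,j)$ onto the binary forms of bidegree $(2i,2j)$. Its kernel is generated by $q:=x_1x_3-x_2^2$ and $\ov q$. It therefore identifies the functionals with $(n,d)=(3,2)$ and $q\in I_{2,0}$ with the functionals with $(n,d)=(2,4)$. This identification preserves $\K$ and $r$. It also preserves separability, since $L(|q|^2)=0$ confines a positive decomposition to the conic $q=0$.

\begin{proposition}
If $d=2$ and $L$ is spurious in $\K'$, then $r\ge6$.
\end{proposition}
\begin{proof}
Suppose that $r\le5$. Theorem~\ref{thm:main} gives $m\ge3$, while~\eqref{eq:step} and Lemmas~\ref{thm:inj} and~\ref{thm:trace}(a) give $r\ge m+1$. So $m\in\{3,4\}$.

Assume first that $y\ov w\ne0$ for all nonzero $y,w\in V$. Such products form a cone of dimension $2m-1$ in $S_{1,1}$, so $r\ge2m-1$. Hence $m=3$, $r=5$ and $\dim I_{1,1}=4$. By Lemma~\ref{thm:base}, $L$ is not extreme in $\K$. It follows that $I_{2,0}\ne0$, since otherwise $\K$ and $\K'$ would coincide near $L$. A nonzero element of $I_{2,0}$ is irreducible by~\eqref{eq:swap}, so we may take it to be $q$. As $r=5<\eta(2,4)$, the identification above shows that $L$ is separable, a contradiction.

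Assume now that $y\ov w=0$ with $y,w\ne0$. Then $yw=0$ by~\eqref{eq:swap}, so $V\ov w$ and $y\ov V$ are orthogonal in $A_{1,1}$. One of them has dimension at most two, and by conjugation we may assume that it is $V\ov w$. So there is $U\subset V$ of dimension $m-2$ with $U\ov w=0$, and hence $Uw=0$. As $|w|^2\ne0$ by~\eqref{eq:norm}, we have $V=U\oplus\C w\oplus\C t$ for some $t$. Take a basis adapted to this sum as the variables.

Let $P$ be the orthogonal projection of $A_{1,1}$ onto $U\ov V+V\ov U$. Its kernel contains $w\ov V+V\ov w$. Let $L_1$ agree with $L$ on the monomials that involve $U$ or $\ov U$, take the value $\nu(P|t|^2)$ on $|t|^4$, and vanish on all other monomials. Then $L_1(f\ov g)=L((Pf)\ov g)$ for all monomials $f,g\in S_{1,1}$. Indeed, both sides equal $L(f\ov g)$ if $f$ or $g$ involves $U$ or $\ov U$. If neither does, both sides vanish unless $f=g=|t|^2$, where they agree by definition.

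Thus $L_1$ and $L_2:=L-L_1$ are nonzero elements of $\K$ with $r(L_1)+r(L_2)=r$. The functional $L_2$ involves only $w$ and $t$, so it is separable. Hence $L_1$ is not, and Theorem~\ref{thm:main} gives $r(L_1)=4$ and $L_2=\ev_{\ba}$ for some $\ba$. Since $L_1$ vanishes on all multiples of $w$ and $L$ does not, $w(\ba)\ne0$. For $f\in S_{2,0}$, choose $c$ such that $f-cw^2$ vanishes at $\ba$. Then
$$L_1(|f|^2)=L_1(|f-cw^2|^2)=L(|f-cw^2|^2)\ge0.$$
So $L_1\in\K'$, and $L=L_1+\ev_{\ba}$ contradicts extremality.
\end{proof}

\begin{example}
Take Example~\ref{ex:even} with $d=4$, and regard it as a functional with $(n,d)=(3,2)$. It is a nonseparable element of $\K^+$ with $r\le6$.
\end{example}
\begin{proof}
Only $M_0\succeq O$ remains to be checked. Every binary quartic is a product $gg'$ of two quadratics, and $L(|gg'|^2)=L(|g\ov{g'}|^2)\ge0$.
\end{proof}

Reading four qubits as two qutrits in this way is in the spirit of~\cite{TG09}. The proof of Theorem~\ref{thm:ppt} is now complete.

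\section{Applications}\label{sec:app}

\subsection{Certifying best rank-one approximation}

Let $p_\TT(\bx)=\TT(\ov\bx^d\bx^d)$ be the conjugate form of a CPS tensor $\TT$. Every real-valued form in $S_{d,d}$ arises in this way. Finding a best rank-one CPS approximation amounts to maximizing $p_\TT$ and $-p_\TT$ on the unit sphere. In our notation, the relaxation of $\max_{\|\bx\|=1}p_\TT(\bx)$ proposed in~\cite[Section 4.3]{FJL18} is
\begin{equation}\label{eq:sdp}
\max\{L(p_\TT):L\in\K,\ L(\omega^d)=1\},
\end{equation}
where $L(\omega^d)=\tr M_k$.

\begin{corollary}
If~\eqref{eq:sdp} has an optimal solution of rank $r<\eta(n,d)$, then the relaxation is exact, and that solution is a convex combination of the evaluations at $r$ global maximizers. If $\eta(n,d)<\infty$, there is a CPS tensor $\TT$ for which~\eqref{eq:sdp} is not exact and has a unique optimal solution, of rank $\eta(n,d)$.
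\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, the solution is a convex combination of evaluations at $r$ unit vectors. Each of these evaluations is feasible, so each is optimal.

For the second claim, take $L$ spurious in $\K$ with $r=\eta(n,d)$ and $L(\omega^d)=1$. Put $p_\TT=-\sum_j|g_j|^2$, where the $g_j$ form a basis of $I_{d-k,k}$. The optimal value of~\eqref{eq:sdp} is zero. Every optimal solution vanishes on the multiples of $I_{d-k,k}$, so it equals $L$ by extremality. In particular no evaluation is optimal.
\end{proof}

The instance in~\cite[Section 5.3]{FJL18} for which the solver did not return a rank-one matrix has $(n,d)=(2,3)$. As $\eta(2,3)=\infty$, the relaxation was already exact there before the data were perturbed. For even $d$, adding the single constraint $M_{k-1}\succeq O$ extends the certificate of exactness to all ranks below $\eta^+(n,d)$.

\subsection{Symmetric states of four qubits}

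For $(n,d)=(2,4)$, the elements of $\K^+$ of trace one are the symmetric PPT states of four qubits, and the nonseparable ones are the entangled states. Tura et al.~\cite{T12} classify them by the triple $(\rank M_0,\rank M_1,\rank M_2)$, and conjecture that generic states of ranks $(5,7,7)$ are not edge states. Since a separable state is not an edge state, the following result proves this for every such state.

\begin{corollary}
Every symmetric PPT state of four qubits with $\rank M_2\le7$ is separable. Every entangled extreme point of the set of symmetric PPT states of four qubits has ranks $(5,7,8)$.
\end{corollary}
\begin{proof}
The first claim is $\eta^+(2,4)=8$. Let $L$ be an entangled extreme point. By~\cite[Theorem 1]{ATSL12}, an entangled symmetric PPT state of $d$ qubits has $\rank M_0=d+1$. So $I_{4,0}=0$, the cones $\K^+$ and $\K'$ coincide near $L$, and $L$ is spurious in $\K'$.

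By the first claim, $\dim I_{2,2}\le1$. This forces $I_{2,1}=0$, and so $h(2,1)=6$. Lemmas~\ref{thm:inj} and~\ref{thm:trace}(a) give $h(3,1)\ge7$, that is, $\dim I_{3,1}\le1$. By extremality,
$$I_{2,2}S_{2,2}+I_{3,1}S_{1,3}+I_{1,3}S_{3,1}$$
is a hyperplane in $S_{4,4}$ and has dimension $24$. Its dimension would be at most $16$ if $I_{2,2}=0$, and at most $9$ if $I_{3,1}=0$. Hence both spaces have dimension one, and the ranks are $(5,7,8)$.
\end{proof}

We close with a question that the present method leaves open. Examples~\ref{ex:even}, \ref{ex:d2} and~\ref{ex:d3} all have $r=md-2$, whereas the bound in Proposition~\ref{thm:lower} is only additive in $m$ and $d$. We do not know whether $r\ge md-2$ holds for every spurious functional in $\K$.

\end{document}
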